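\documentclass[10pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.3in, bottom=1.3in]{geometry}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\scal}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\vspace{-3em}Extremal measures and volume thresholds\\ for random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the expected proportion of a convex body in $\R^n$ covered by the convex hull of $N$ independent samples. For $0<\kappa\leq 1/n$ and $N>n\geq 2$, we prove that among $\kappa$-concave measures, the covered proportion of the support is smallest exactly for the affine images of the density proportional to $(1-\|x\|)^{1/\kappa-n}$ on the Euclidean ball. We compute the uncovered proportion for this density up to a factor $1+O(\frac{\log n}{n})$, uniformly in $N$ and $\kappa$. This lowers the sufficient number of samples $n^{1/\kappa}$ of Chakraborti, Tkocz and Vritsiou to the optimal $n^{(1+o(1))(1/\kappa-n/2)}$. In the other direction, on every convex body, about $n^2N^{1+1/n}$ uniform samples cover nearly as much as $N$ samples from any convex (in particular, log-concave) measure. Using the recently announced sharp entropy bound for log-concave densities, we deduce that $1.327^n$ samples from a convex measure cover only an exponentially small proportion of the body. The best base in this last statement remains open; it is at most $1.782$.
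\end{abstract}

\section{Introduction}

Given a probability measure $\mu$ on $\R^n$ and independent random vectors $X_1,X_2,\ldots$ with law $\mu$, put
\[
K_N=\conv\{X_1,\ldots,X_N\},\qquad v_N(\mu)=\E|K_N|,
\]
where $|\cdot|$ is volume. When $\mu$ is carried by a convex body $K$, the ratio $v_N(\mu)/|K|$ measures how much of $K$ the sample has captured. The threshold problem asks where this ratio passes from $0$ to $1$ when $n$ is large.

The first answers are due to Dyer, F\"uredi and McDiarmid \cite{DFM}. The transition occurs at $N=(\nu+o(1))^n$, with $\nu=2\pi e^{-\gamma-1/2}=2.139\ldots$ for the uniform measure on the cube and $\nu=2/\sqrt e=1.213\ldots$ for the uniform measure on its vertices ($\gamma$ is Euler's constant). For the simplex, Frieze, Pegden and Tkocz \cite{FPT} showed that exponentially many points are enough and that $(e^\gamma-o(1))^n$ are necessary. The Euclidean ball $B_2^n$ requires $n^{(1+o(1))n/2}$ points, by a result of Pivovarov \cite{Piv}, and Groemer's inequality \cite{Gr} shows that no uniform measure on a convex body requires more. For the beta densities, proportional to $(1-\|x\|^2)^\beta$ on $B_2^n$, the threshold is $n^{(1+o(1))(\beta+n/2)}$, see \cite{beta1}, and the shape of the transition was found in \cite{beta2}.

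Chakraborti, Tkocz and Vritsiou \cite{CTV} asked for bounds valid across a whole family of measures: a number $N_0$ below which the ratio is $o(1)$ for every member of the family, and a number $N_1$ above which it is $1-o(1)$ for every member. For symmetric log-concave measures $\mu$ with support $K$ and isotropic constant $L_\mu$, they proved
\begin{equation}\label{eq:CTV1}
N\leq e^{c_1n/L_\mu^2}\quad\Longrightarrow\quad \frac{v_N(\mu)}{|K|}\leq e^{-c_2n/L_\mu^2}.
\end{equation}
For symmetric $\kappa$-concave measures with support $K$, where $0<\kappa<1/n$, and for large $\omega$, they proved
\begin{equation}\label{eq:CTV2}
N\geq (n\omega^2)^{1/\kappa}\quad\Longrightarrow\quad \frac{v_N(\mu)}{|K|}\geq 1-\frac1\omega.
\end{equation}
They noted the gap between \eqref{eq:CTV2} and the lower bound $n^{1/\kappa-n/2}$ given by beta densities, and suggested that an extremal measure might be supported on a ball.

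Klartag and Lehec \cite{KL} have since shown that $L_\mu$ is bounded, so \eqref{eq:CTV1} gives $N_0\geq e^{cn}$ with a universal $c>0$. Much of the later work concerns the related quantity $\E\mu(K_N)$. For it, Brazitikos, Giannopoulos and Pafis \cite{BGP} obtained the analogue of \eqref{eq:CTV1} without symmetry, and Giannopoulos and Tziotziou \cite{GT} showed that $e^{Cn\log n}$ points suffice for every log-concave $\mu$. Pafis \cite{Paf} expressed the number of samples needed to capture a given point of a convex body through the Cram\'er transform, up to polynomial factors. As far as we know, the exponent in \eqref{eq:CTV2} has not been improved.

Here we determine $N_1$ for $\kappa$-concave measures with $\kappa>0$, together with all the extremal measures. We also show that on each convex body, $N_0$ for the family of convex measures is essentially that of the uniform measure, and we give an explicit exponential bound for it. No symmetry is assumed.

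\section{Results}

Throughout, $n\geq2$, $\|\cdot\|$ is the Euclidean norm, $\mu_K$ is the uniform probability measure on $K$, and $c,C,c_1,C_1,\ldots$ are positive universal constants. For $\kappa\in[-\infty,\frac1n]$, a probability measure $\mu$ on $\R^n$ is called $\kappa$-concave if
\[
\mu(tE+(1-t)E')\geq\big(t\mu(E)^\kappa+(1-t)\mu(E')^\kappa\big)^{1/\kappa}
\]
for all $t\in(0,1)$ and all compact sets $E,E'$ of positive measure. The cases $\kappa=0$ (log-concave measures) and $\kappa=-\infty$ (\emph{convex} measures) are understood as limits. Every $\kappa$-concave measure is convex.

Our first result says that on a given body, no convex measure is much more efficient than the uniform one.

\begin{theorem}\label{thm:compare}
Let $K$ be a convex body in $\R^n$ and let $\mu$ be a convex probability measure with $\mu(K)=1$. For every $\varepsilon\in(0,1)$ and all positive integers $N,M$ with $M\geq 200\,\varepsilon^{-3}n^2N^{1+1/n}$,
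\[
\frac{v_N(\mu)}{|K|}\leq\frac{v_M(\mu_K)}{|K|}+\varepsilon.
\]
\end{theorem}

Thus, to cover a fixed proportion of the body, every convex measure needs at least $(2.139\ldots-o(1))^n$ samples on the cube, $(e^\gamma-o(1))^n$ on the simplex and $n^{(1-o(1))n/2}$ on the ball. Each of these bounds is attained by the uniform measure (for the simplex, see Remark \ref{rem:simplex}). For a general body we have the following explicit form of \eqref{eq:CTV1}.

\begin{theorem}\label{thm:explicit}
Let $K$ be a convex body in $\R^n$ and let $\mu$ be a convex probability measure with $\mu(K)=1$. For every $N$,
\[
\frac{v_N(\mu)}{|K|}\leq 2\sqrt{\frac{(n+1)N}{\nu_0^{\,n}}},\qquad\text{where}\quad \nu_0=\Big(1-\frac{e}{2\pi}\Big)^{-1/2}=1.3275\ldots
\]
\end{theorem}

The value of $\nu_0$ comes from the sharp entropy bound in the recent preprint \cite{OAI}, quoted as \eqref{eq:entropy} below. Our other theorems do not use it. We do not claim that $\nu_0$ is optimal; see Remarks \ref{rem:simplex} and \ref{rem:KL}.

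We turn to $N_1$. For $\kappa\in(0,\frac1n]$, set
\[
\beta=\frac1\kappa-n,\qquad m=\beta+\frac{n+1}{2}=\frac1\kappa-\frac{n-1}{2},
\]
and let $\sigma=\sigma_{n,\kappa}$ be the $\kappa$-concave probability measure with density
\begin{equation}\label{eq:sigma}
c_{n,\beta}(1-\|x\|)^\beta\1_{B_2^n}(x),\qquad c_{n,\beta}=\frac{\Gamma(n+\beta+1)}{n!\,\Gamma(\beta+1)|B_2^n|}.
\end{equation}
The next theorem confirms the suggestion made in \cite{CTV}. Note that for $\beta>0$ the extremal measure is not the beta distribution.

\begin{theorem}\label{thm:extremal}
Let $\kappa\in(0,\frac1n]$ and $N\geq n+1$. If $\mu$ is a $\kappa$-concave probability measure whose support is a convex body $K$ in $\R^n$, then
\[
\frac{v_N(\mu)}{|K|}\geq\frac{v_N(\sigma)}{|B_2^n|}.
\]
Equality holds if and only if $\mu$ is the image of $\sigma$ under an invertible affine map.
\end{theorem}

Hence $D=1-v_N(\sigma)/|B_2^n|$ is the largest expected uncovered proportion over all such measures. Our last result evaluates it.

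\begin{theorem}\label{thm:profile}
Let $\kappa\in(0,\frac1n]$ and $N\geq n+1$. Put
\[
A=\frac{(2\pi)^{(n-1)/2}\,\Gamma(1+1/\kappa)}{n!\,|B_2^n|\,\Gamma(m+1)},\qquad \lambda=\frac{n}{(AN)^{1/m}}.
\]
Then
\begin{equation}\label{eq:profile}
\frac{m}{m+1}\,\big(1-e^{-\lambda}\big)\leq D\leq\Big(1+\frac{C\log n}{n}\Big)\big(1-e^{-\lambda}\big).
\end{equation}
In particular, for every $\omega\geq2$ and every $\mu$ as in Theorem \ref{thm:extremal},
\begin{equation}\label{eq:N1}
N\geq(C_1n\omega)^{\frac1\kappa-\frac{n-1}{2}}\quad\Longrightarrow\quad\frac{v_N(\mu)}{|K|}\geq1-\frac1\omega,
\end{equation}
while the conclusion of \eqref{eq:N1} fails for $\mu=\sigma$ whenever $N\leq(c_1n\omega)^{\frac1\kappa-\frac{n-1}{2}}$.
\end{theorem}

So \eqref{eq:N1} improves the powers of both $n$ and $\omega$ in \eqref{eq:CTV2}, and the new powers are optimal. Moreover, for any sequences $\kappa=\kappa(n)$ and $N=N(n)$ along which $\lambda\to\lambda_0\in[0,\infty]$, the smallest covered proportion converges to $e^{-\lambda_0}$. When $\kappa=1/n$, Theorem \ref{thm:extremal} is Groemer's theorem and this limit is due to Bonnet, Kabluchko and Turchi \cite{beta2}.

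\section{Floating bodies}

As in \cite{BL,DFM,CTV}, random polytopes will be controlled by the half-space depth
\[
q_\mu(x)=\inf\{\mu(H):\ H\text{ is a closed half-space containing }x\}.
\]
We write $q_K$ for $q_{\mu_K}$. The sets $\{q_K\geq\delta\}$ are the floating bodies of $K$. Up to a factor of order $n$, it takes $1/q_\mu(x)$ samples to capture the point $x$ (Lemma \ref{lm:central}).

Theorem \ref{thm:compare} rests on a pointwise bound for $q_\mu$ in terms of $q_K$ and the density of $\mu$. The two depths are linked through integrals of negative powers of affine functions. For Theorem \ref{thm:explicit} we also need the moments of $q_K$, which we estimate by a differential inequality. Theorem \ref{thm:extremal} is proved by symmetrisation, and it reduces Theorem \ref{thm:profile} to computing $q_\sigma$. These tools are collected in Section \ref{sec:aux}, and the theorems are deduced in Section \ref{sec:proofs}.

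\section{Auxiliary results}\label{sec:aux}

\subsection{Concave measures}

We use Borell's characterisation \cite{Bor}. A convex probability measure which is not concentrated on a hyperplane has a density $V^{-n}\1_\Omega$, where $\Omega$ is open and convex and $V\colon\Omega\to(0,\infty)$ is convex. For $\kappa\in(0,\frac1n)$, such a measure is $\kappa$-concave exactly when its density is $h^\beta\1_\Omega$ with $h$ positive and concave on $\Omega$. It is $\frac1n$-concave exactly when it is uniform on $\Omega$.

The sharp entropy bound \cite{OAI} states that every log-concave probability density $g$ on $\R^n$ satisfies
\begin{equation}\label{eq:entropy}
-\int g\log g\geq n+\frac12\log\det\Cov(g).
\end{equation}
The functional Santal\'o inequality \cite{AKM} states that if $\psi\colon\R^n\to\R\cup\{+\infty\}$ is convex, $0<\int e^{-\psi}<\infty$ and $\int xe^{-\psi(x)}\dd x=0$, then
\begin{equation}\label{eq:santalo}
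\int e^{-\psi}\int e^{-\psi^*}\leq(2\pi)^n,
\end{equation}
where $\psi^*(y)=\sup_x\{\scal{x}{y}-\psi(x)\}$ is the Legendre transform.

\subsection{Capturing a point}

The following estimates take the place of the central lemma of \cite{DFM}. The second one is a direct consequence of a theorem of Hayakawa, Lyons and Oberhauser.

\begin{lemma}[\cite{DFM,HLO}]\label{lm:central}
For every probability measure $\mu$ on $\R^n$, every $x\in\R^n$ and $N\geq1$,
\[
\p{x\in K_N}\leq Nq_\mu(x)\qquad\text{and}\qquad\p{x\notin K_N}\leq\frac{7n}{Nq_\mu(x)}.
\]
\end{lemma}
\begin{proof}
If $x\in K_N$, each half-space containing $x$ contains some $X_i$, and the union bound gives the first inequality. For the second, assume $q_\mu(x)>0$. The main result of \cite{HLO} gives an integer $k\leq(3n+1)/q_\mu(x)$ with $\p{x\in K_k}\geq\frac12$. Splitting the sample into blocks of size $k$, we get $\p{x\notin K_N}\leq2^{-\lfloor N/k\rfloor}\leq2k/N$. Finally, $2(3n+1)\leq7n$.
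\end{proof}

\subsection{Bounds on the depth}

For $x\in\inte K$, let $\mathcal W_x$ be the set of affine functions $w$ which are positive on $K$ and satisfy $w(x)=1$.

\begin{lemma}\label{lm:affine}
If $K$ is a convex body of volume $1$ and $x\in\inte K$, then
\[
\inf_{w\in\mathcal W_x}\int_Kw^{-(n+1)}\leq e(n+1)q_K(x).
\]
\end{lemma}
\begin{proof}
Fix a unit vector $\theta$. Let
\[
\varphi(t)=|\{z\in K:\scal{z-x}{\theta}\leq t\}|,\qquad t_0=\min_{z\in K}\scal{z-x}{\theta}<0.
\]
By the Brunn--Minkowski inequality, $\varphi^{1/n}$ is concave on $[t_0,\infty)$. A supporting line at $0$ gives a number $a$ with
\[
\varphi(t)^{1/n}\leq\varphi(0)^{1/n}(1+at),\qquad t\geq t_0.
\]
Here $a>0$, since $\varphi(t)=1>\varphi(0)$ for large $t$. Taking $t=t_0$ shows that $t_0\geq-1/a$. Put $\tau=\frac{n}{n+1}a$ and $w(z)=1+\tau\scal{z-x}{\theta}$. Then $w\geq\frac1{n+1}$ on $K$, so $w\in\mathcal W_x$. By Fubini's theorem and the substitution $u=\frac{1+at}{1+\tau t}$,
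\begin{align*}
\int_Kw^{-(n+1)}&=(n+1)\tau\int_{t_0}^\infty\frac{\varphi(t)}{(1+\tau t)^{n+2}}\dd t
\leq(n+1)\tau\varphi(0)\int_{-1/a}^\infty\frac{(1+at)^n}{(1+\tau t)^{n+2}}\dd t\\
&=\frac{(n+1)\tau\varphi(0)}{a-\tau}\int_0^{a/\tau}u^n\dd u=(n+1)\Big(1+\frac1n\Big)^n\varphi(0).
\end{align*}
The infimum of $\varphi(0)$ over $\theta$ is $q_K(x)$.
\end{proof}

\begin{lemma}\label{lm:compare}
Let $K$ be a convex body of volume $1$ and let $\mu$ be a convex probability measure with $\mu(K)=1$ and density $f=V^{-n}\1_\Omega$ as above. Then
\[
q_\mu(x)\leq f(x)\big(e(n+1)q_K(x)\big)^{\frac{n}{n+1}},\qquad x\in\R^n.
\]
\end{lemma}
\begin{proof}
If $x\notin\Omega$, some closed half-space contains $x$ and misses $\Omega$, so $q_\mu(x)=0$. Let $x\in\Omega\subset\inte K$. Choose an affine function $\ell$ with $\ell\leq V$ on $\Omega$ and $\ell(x)=V(x)$. For $w\in\mathcal W_x$, the set
\[
H=\{z\in\R^n:\ \ell(z)\geq V(x)w(z)\}
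\]
contains $x$ and is either a closed half-space or all of $\R^n$. On $H\cap\Omega$ we have $V\geq V(x)w$, that is, $f\leq f(x)w^{-n}$. By H\"older's inequality,
\[
q_\mu(x)\leq\mu(H)\leq f(x)\int_Kw^{-n}\leq f(x)\Big(\int_Kw^{-(n+1)}\Big)^{\frac n{n+1}}.
\]
Now take the infimum over $w$ and apply Lemma \ref{lm:affine}.
\end{proof}

The next proof borrows two known ideas. Applying a slicing bound to all exponential tilts, and changing variables by the gradient of the log-Laplace transform, comes from Klartag \cite{K06} and Klartag and Milman \cite{KM}. Combining \eqref{eq:santalo} with Jensen's inequality is the proof given in \cite{CFG} of the inverse logarithmic Sobolev inequality of \cite{AKSW}.

\begin{lemma}\label{lm:moments}
If $K$ is a convex body of volume $1$ and $s>0$, then
\[
\int_Kq_K^s\leq\Big(\frac{2\pi}{e}\cdot\frac{s^s}{(1+s)^{1+s}}\Big)^{n/2}.
\]
Consequently, $\int_Kq_K^p\leq\nu_0^{-np}$ for every $p\in(0,1]$.
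\end{lemma}
\begin{proof}
Let $\Lambda(\theta)=\log\int_Ke^{\scal{\theta}{z}}\dd z$ and $F=\Lambda^*$. Then $F\geq0$, $F=+\infty$ outside $K$, and $q_K\leq e^{-F}$ by Markov's inequality. The log-concave probability density $g_\theta(z)=e^{\scal{\theta}{z}-\Lambda(\theta)}\1_K(z)$ has mean $\nabla\Lambda(\theta)$ and covariance $\nabla^2\Lambda(\theta)$. The map $\nabla\Lambda$ is a diffeomorphism of $\R^n$ onto $\inte K$ with inverse $\nabla F$ (see e.g. \cite{BE}). At $x=\nabla\Lambda(\theta)$ we therefore have
\[
F(x)=\scal{\theta}{x}-\Lambda(\theta)=\int g_\theta\log g_\theta,\qquad\nabla^2F(x)=\Cov(g_\theta)^{-1}.
\]
So \eqref{eq:entropy} gives
\begin{equation}\label{eq:MA}
\det\nabla^2F\geq e^{2n+2F}\qquad\text{on }\inte K.
\end{equation}

Let $G(s)=\log\int_Ke^{-sF}\leq0$, and let $\E_s$ denote integration against the probability density $e^{-sF-G(s)}$. Then $G'(s)=-\E_sF$. Fix $s>0$ and put $\psi=sF$. Translating $K$, and $F$ with it, we may assume that $e^{-\psi}$ has barycentre $0$, which is then an interior point of $K$. Integration by parts along a ray $\{r\theta\}$ gives, as long as $R\theta\in\inte K$,
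\[
\int_0^Rr^n\scal{\theta}{\nabla\psi(r\theta)}e^{-\psi(r\theta)}\dd r\leq n\int_0^Rr^{n-1}e^{-\psi(r\theta)}\dd r.
\]
By convexity, $\scal{x}{\nabla\psi(x)}\geq-\psi(0)$. It follows that this function is $\E_s$-integrable and $\E_s\scal{x}{\nabla\psi}\leq n$. Using the substitution $y=\nabla\psi(x)$, then \eqref{eq:MA}, and then Jensen's inequality, we get
\begin{align*}
\int e^{-\psi^*}&=\int_{\inte K}e^{\psi-\scal{x}{\nabla\psi}}\det\nabla^2\psi\dd x\\
&\geq s^ne^{2n+G(s)}\,\E_se^{2(1+s)F-\scal{x}{\nabla\psi}}
\geq s^ne^{n+G(s)-2(1+s)G'(s)}.
\end{align*}
By \eqref{eq:santalo}, $G(s)-(1+s)G'(s)\leq\frac n2\log\frac{2\pi}{es}$. Equivalently,
\[
-\frac{\mathrm d}{\mathrm ds}\,\frac{G(s)}{1+s}\leq\frac{n}{2(1+s)^2}\log\frac{2\pi}{es},\qquad s>0.
\]
We integrate from $s$ to infinity and use $G\leq0$ at the upper end:
\[
\frac{G(s)}{1+s}\leq\frac n2\int_s^\infty\frac{\log\frac{2\pi}{eu}}{(1+u)^2}\dd u=\frac n2\Big(\frac{1}{1+s}\log\frac{2\pi}{es}-\log\frac{1+s}{s}\Big).
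\]
This proves the first claim. For $s_0=\frac{2\pi}{e}-1$ it reads $\int_Kq_K^{s_0}\leq(\frac{s_0}{1+s_0})^{ns_0/2}=\nu_0^{-ns_0}$. Since $s_0>1$, the second claim follows from H\"older's inequality.
\end{proof}

\begin{lemma}\label{lm:cap}
Let $A$ be as in Theorem \ref{thm:profile}. If $\|x\|=1-t$ with $t\in[0,1]$, then
\[
A\Big(\frac{t}{1+3t}\Big)^m\leq q_\sigma(x)\leq At^m.
\]
Moreover, $c\leq A^{1/m}\leq C$.
\end{lemma}
\begin{proof}
By rotational invariance, $q_\sigma(x)$ equals $Q(t)=\sigma(\{z:z_1\geq1-t\})$. For $0\leq u\leq t$, the cap $(1-u)B_2^n\cap\{z_1\geq1-t\}$ has volume
\[
|B_2^{n-1}|\int_0^{t-u}\big(y(2-2u-y)\big)^{\frac{n-1}{2}}\dd y.
\]
Since $2(1-t)\leq2-2u-y\leq2$, this volume lies between $(1-t)^{(n-1)/2}$ and $1$ times
\[
\frac{(2\pi)^{(n-1)/2}}{\Gamma(\frac{n+3}{2})}(t-u)^{\frac{n+1}2}.
\]
If $\beta=0$, take $u=0$. If $\beta>0$, write $(1-\|z\|)^\beta=\int_0^1\beta u^{\beta-1}\1_{\{\|z\|\leq1-u\}}\dd u$ and use
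\[
\int_0^t\beta u^{\beta-1}(t-u)^{\frac{n+1}2}\dd u=\frac{\Gamma(\beta+1)\Gamma(\frac{n+3}2)}{\Gamma(m+1)}\,t^m.
\]
In both cases, multiplying by $c_{n,\beta}$ and noting that $\frac{n-1}2\leq m$, we obtain
\[
A\big(t(1-t)\big)^m\leq Q(t)\leq At^m.
\]
For $t\leq\frac12$ we have $1-t\geq\frac1{1+3t}$. For $t\in[\frac12,1]$ we have $Q(t)\geq Q(\frac12)\geq A4^{-m}$ and $\frac t{1+3t}\leq\frac14$. This proves the bounds on $q_\sigma$.

Since $\log y\leq(\log\Gamma)'(y+1)\leq\log(y+1)$ and $1+1/\kappa\leq2m$, the quotient $\Gamma(1+1/\kappa)/\Gamma(m+1)$ lies between $m^{(n-1)/2}$ and $(2m)^{(n-1)/2}$. By Stirling's formula, $n!|B_2^n|=e^{O(n)}n^{(n-1)/2}$. Thus $\log A=\frac{n-1}2\log\frac mn+O(n)$, which is $O(m)$ because $m\geq n/2$.
\end{proof}

\subsection{Symmetrisation}

For convex bodies $E_1,\ldots,E_N$, let $I(E_1,\ldots,E_N)$ be the expected volume of the convex hull of $N$ independent points, the $i$th of which is uniform on $E_i$. Let $E_i^*$ be the ball centred at $0$ with the same volume as $E_i$. We need the inequality
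\begin{equation}\label{eq:PP}
I(E_1,\ldots,E_N)\geq I(E_1^*,\ldots,E_N^*).
\end{equation}
It is a special case of the rearrangement inequality of Paouris and Pivovarov \cite{PP1} (see also \cite[Corollary 3.9]{PP2}, applied to the volume of the convex hull). When all the $E_i$ coincide and $N\geq n+1$, it is Groemer's theorem \cite{Gr}, which also says that equality then holds only for ellipsoids.

The next lemma is a strict version of a monotonicity property used in \cite{PP1}.

\begin{lemma}\label{lm:radial}
Let $N\geq n+1$ and let $Y_2,\ldots,Y_N$ be independent bounded rotationally invariant random vectors in $\R^n$ which have densities. Then $J(z)=\E|\conv\{z,Y_2,\ldots,Y_N\}|$ is a strictly increasing function of $\|z\|$.
\end{lemma}
\begin{proof}
For fixed $y=(y_2,\ldots,y_N)$, the function $j(z,y)=|\conv\{z,y_2,\ldots,y_N\}|$ is convex in $z$ (see \cite{RS}). So $J$ is convex and rotationally invariant, and it suffices to prove that $J(z)>J(0)$ for every $z\neq0$.

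The function $d(y)=j(z,y)+j(-z,y)-2j(0,y)$ is continuous and nonnegative. The support of each $Y_i$ contains a sphere of some radius $r_i>0$. Take $y_i=r_iu_i$, where $u_2,\ldots,u_N$ run, with repetitions if necessary, through all $n$ vertices of a regular simplex inscribed in the unit sphere of $z^\perp$. These points affinely span $z^\perp$, so $j(0,y)=0$ and $d(y)>0$. As $y$ lies in the support of $Y=(Y_2,\ldots,Y_N)$, we get $2J(z)-2J(0)=\E d(Y)>0$.
\end{proof}

\section{Proofs}\label{sec:proofs}

In the first two proofs we rescale so that $|K|=1$. If $\mu$ is concentrated on a hyperplane, then $v_N(\mu)=0$, so we may assume that $\mu$ has a density $f$ as in Lemma \ref{lm:compare}. We put $p=\frac n{n+1}$.

\subsection{Proof of Theorem \ref{thm:compare}}

Let
\[
\delta=\frac1{e(n+1)}\Big(\frac{\varepsilon}{2N}\Big)^{1+1/n},\qquad E=\{x\in K:\ q_K(x)\geq\delta\}.
\]
By Lemmas \ref{lm:central} and \ref{lm:compare},
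\[
v_N(\mu)=\int_K\p{x\in K_N}\dd x\leq|E|+N\big(e(n+1)\delta\big)^p\int_{K\setminus E}f\leq|E|+\frac\varepsilon2.
\]
Lemma \ref{lm:central}, applied to $\mu_K$ at the points of $E$, gives $v_M(\mu_K)\geq|E|-\frac{7n}{M\delta}$. Since $n\geq2$,
\[
\frac{14n}{\varepsilon\delta}\leq14e\cdot\frac32\cdot2^{3/2}\,\varepsilon^{-3}n^2N^{1+1/n}\leq M.
\]
Hence $v_M(\mu_K)\geq|E|-\varepsilon/2$, and the theorem follows. $\square$

\subsection{Proof of Theorem \ref{thm:explicit}}

By Lemma \ref{lm:central}, $\p{x\in K_N}\leq\min\{1,Nq_\mu(x)\}\leq\sqrt{Nq_\mu(x)}$. Lemma \ref{lm:compare}, the Cauchy--Schwarz inequality and Lemma \ref{lm:moments} yield
\[
v_N(\mu)^2\leq e(n+1)N\Big(\int_K\sqrt{fq_K^p}\Big)^2\leq e(n+1)N\int_Kq_K^p\leq e(n+1)N\nu_0^{-np}.
\]
It remains to note that $np\geq n-1$ and $e\nu_0<4$. $\square$

\subsection{Proof of Theorem \ref{thm:extremal}}

The case $\beta=0$ is Groemer's theorem, so let $\beta>0$. The ratio $v_N(\mu)/|K|$ is affinely invariant. This shows that affine images of $\sigma$ give equality, and lets us assume $|K|=|B_2^n|$.

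\emph{Step 1: reduction to a radial density.} Write the density of $\mu$ as $h^\beta$, where $h\colon K\to[0,\infty)$ is concave and upper semicontinuous, and let $b=\max h$. For $t\in[0,b)$, consider the convex body $L_t=\{x\in K:h(x)\geq t\}$ and put $\rho(t)=(|L_t|/|B_2^n|)^{1/n}$. Then $\rho$ is positive and nonincreasing, $\rho(0)=1$, and $\rho$ is concave by the Brunn--Minkowski inequality. By the layer-cake formula,
\[
\mu=\int_0^b\mu_{L_t}\dd\eta(t),\qquad \mathrm d\eta(t)=\beta t^{\beta-1}|L_t|\dd t,
\]
and $\eta$ is a probability measure. Let $\mu^*=\int_0^b\mu_{\rho(t)B_2^n}\dd\eta(t)$. By \eqref{eq:PP},
\begin{equation}\label{eq:step1}
v_N(\mu)-v_N(\mu^*)=\int\Big(I(L_{t_1},\ldots,L_{t_N})-I(L_{t_1}^*,\ldots,L_{t_N}^*)\Big)\dd\eta^{\otimes N}\geq0.
\end{equation}
The measure $\mu^*$ has density $g(\|x\|)^\beta$ on $B_2^n$, where
\[
g(r)=\sup\{t\in[0,b):\ \rho(t)\geq r\},\qquad r\in[0,1].
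\]
The function $g$ is nonnegative, and it is concave because the set $\{(r,t):0\leq t<b,\ 0\leq r\leq\rho(t)\}$ is convex.

\emph{Step 2: comparison with $\sigma$.} Let $a=c_{n,\beta}^{1/\beta}$. The function $g(r)-a(1-r)$ is concave and is nonnegative at $r=1$, so the set where it is nonnegative is an interval containing $1$. Let $X^*$ and $Y$ have laws $\mu^*$ and $\sigma$. Then the density of $\|X^*\|$ is at most that of $\|Y\|$ up to some point, and at least that of $\|Y\|$ beyond it. Hence $\|X^*\|$ stochastically dominates $\|Y\|$.

Now replace the $N$ points with law $\mu^*$ by points with law $\sigma$, one at a time. By Lemma \ref{lm:radial}, no replacement increases the expected volume, and each one strictly decreases it unless $\|X^*\|$ and $\|Y\|$ have the same law. Thus $v_N(\mu^*)\geq v_N(\sigma)$, with equality only if $\mu^*=\sigma$. Together with \eqref{eq:step1}, this proves the inequality.

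\emph{Step 3: equality.} Suppose that $v_N(\mu)=v_N(\sigma)$. Then $\mu^*=\sigma$, so $g(r)=a(1-r)$ on $(0,1)$. This gives $b=a$ and $\rho(t)=1-t/b$. Choose $z\in K$ with $h(z)=b$. By concavity, $L_t\supset z+(1-t/b)(K-z)$. These two convex bodies have the same volume, so they coincide.

Let $U_i$ be independent and uniform on $K$, and let $U_i'$ be independent and uniform on $B_2^n$. In the variables $r_i=1-t_i/b$, the integrand in \eqref{eq:step1} is
\[
\E\big|\conv\{z+r_i(U_i-z):\ i\leq N\}\big|-\E\big|\conv\{r_iU_i':\ i\leq N\}\big|.
\]
This is a continuous nonnegative function of $r\in[0,1]^N$. Its integral against a measure of full support is zero, so it vanishes identically. Taking $r=(1,\ldots,1)$, Groemer's theorem shows that $K$ is an ellipsoid. After a volume-preserving affine map, $K=B_2^n$. Taking $r=(0,1,\ldots,1)$, Lemma \ref{lm:radial} shows that $z=0$. Hence $L_t=\rho(t)B_2^n$ for all $t$, and $\mu=\mu^*=\sigma$. $\square$

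\subsection{Proof of Theorem \ref{thm:profile}}

Let $K_N$ be generated by $\sigma$ and let $U$ be an independent uniform point of $B_2^n$, so that $D=\p{U\notin K_N}$. Put
\[
T=1-\|U\|,\qquad S=\frac{T}{1+3T},\qquad\delta=(AN)^{-1/m}=\frac\lambda n.
\]
Let $W$ be independent of $U$, with $\p{W\leq w}=w^m$ for $w\in[0,1]$. Then $\E W=\frac m{m+1}$ and $\E W^{-1}=\frac m{m-1}$. By concavity, $1-e^{-a\lambda}\geq a(1-e^{-\lambda})$ for $a\in[0,1]$, and the reverse inequality holds for $a\geq1$.

We begin with the lower bound. For $u\geq0$ we have $\p{T\leq u}=1-(1-u)_+^n\geq1-e^{-nu}$. So Lemmas \ref{lm:central} and \ref{lm:cap} give
\[
D\geq\E\big(1-(T/\delta)^m\big)_+=\p{T\leq\delta W}\geq\E\big(1-e^{-\lambda W}\big)\geq\frac m{m+1}\big(1-e^{-\lambda}\big).
\]

For the upper bound, the density of $S$ at $u=\frac t{1+3t}\in[0,\frac14]$ equals $n(1-t)^{n-1}(1+3t)^2$. If $n\geq8$, this is at most $ne^{-(n-7)t}\leq ne^{-(n-7)u}$. If $n\leq7$, it is at most $16n\leq16e^2ne^{-nu}$. Integrating, in both cases
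\[
\p{S\leq u}\leq\Big(1+\frac Cn\Big)\big(1-e^{-nu}\big),\qquad u\geq0.
\]
Let $\alpha=(7n)^{1/m}\geq1$. By Lemmas \ref{lm:central} and \ref{lm:cap},
\begin{align*}
D&\leq\E\min\{1,(\alpha\delta/S)^m\}=\p{S\leq\alpha\delta/W}\\
&\leq\Big(1+\frac Cn\Big)\E\big(1-e^{-\alpha\lambda/W}\big)\leq\Big(1+\frac Cn\Big)\frac{\alpha m}{m-1}\big(1-e^{-\lambda}\big).
\end{align*}
Since $m\geq\frac{n+1}2$, we have $\frac{\alpha m}{m-1}\leq1+\frac{C\log n}{n}$. This proves \eqref{eq:profile}.

By the last claim of Lemma \ref{lm:cap}, $\lambda$ lies between two universal multiples of $nN^{-1/m}$. As $D\leq C\lambda$, we get \eqref{eq:N1} from Theorem \ref{thm:extremal}. Finally, if $N\leq(c_1n\omega)^m$ with $c_1$ small enough, then $\lambda\geq4/\omega$. Since $m\geq\frac32$ and $\omega\geq2$,
\[
D\geq\frac35\big(1-e^{-4/\omega}\big)\geq\frac35\cdot\frac2\omega\big(1-e^{-2}\big)>\frac1\omega.\qquad\square
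\]

\section{Final remarks}

\begin{remark}\label{rem:simplex}
The base $\nu_0$ in Theorem \ref{thm:explicit} cannot be replaced by a number larger than $e^\gamma=1.781\ldots$. Indeed, let $\Delta$ be a simplex of volume $1$ and let $x\in\inte\Delta$ have barycentric coordinates $x_0,\ldots,x_n$. If $w\in\mathcal W_x$ takes the values $w_0,\ldots,w_n$ at the vertices, then $\sum w_ix_i=1$. Integrating $e^{-\sum w_iy_i}$ over $\R_+^{n+1}$ along rays shows that $\int_\Delta w^{-(n+1)}=\prod w_i^{-1}$. Lemma \ref{lm:affine} and the AM--GM inequality now give
\[
e(n+1)\,q_\Delta(x)\geq\prod_{i=0}^n\big((n+1)x_i\big).
\]
For a uniform point of $\Delta$ we can write $x_i=\xi_i/\sum_j\xi_j$ with independent standard exponential $\xi_i$. Since $\E\log\xi_i=-\gamma$, the product is $e^{-(\gamma+o(1))n}$ with probability $1-o(1)$. By Lemma \ref{lm:central}, for fixed $\varepsilon>0$, any $N\geq(e^\gamma+\varepsilon)^n$ uniform points cover $1-o(1)$ of $\Delta$ in expectation. This threshold was conjectured in \cite{FPT}; it can also be derived from the results of \cite{Paf}. We expect $e^\gamma$ to be the optimal base for $N_0$, but we have not proved this. By Theorem \ref{thm:compare}, it would be enough to treat uniform measures.
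\end{remark}

\begin{remark}\label{rem:KL}
Suppose that the term $n$ in \eqref{eq:entropy} is replaced by $-n\log L$ for some $L\geq1/e$. The proof of Lemma \ref{lm:moments} is unchanged, with $2\pi eL^2$ in place of $2\pi/e$, and Theorem \ref{thm:explicit} follows with the base $(1-\frac1{2\pi eL^2})^{-1/2}$. Since $-\int g\log g\geq-\log\sup g$, the theorem of Klartag and Lehec \cite{KL} provides a universal such $L$. So an exponential bound for all convex measures holds independently of \cite{OAI}.
\end{remark}

\begin{remark}
Theorems \ref{thm:compare} and \ref{thm:explicit} are false for general measures on $K$. The uniform measure on the vertices of the cube has threshold $(1.213\ldots+o(1))^n$ by \cite{DFM}, and this is below $\nu_0^n$.
\end{remark}

\end{document}
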